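# What is Brain Data Worth to an Optimal Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

If neural recordings are used as well as possible, how many task labels can they replace? Lewis, Wang, Schwab and Pitkow computed this number for one two-stage estimator in a linear Gaussian model, with fixed dimensions and both sample sizes tending to infinity. We compute it for the best estimator, in the minimax sense and with the sharp constant. One formula covers fewer, comparably many, or far more samples of either kind than there are input dimensions. The main requirement is that recordings greatly outnumber latents. When recordings are plentiful, the formula shows that the earlier exchange rate is optimal up to one explicit term. When their number is a fixed multiple of the input dimension, the earlier estimator is strictly suboptimal, by a factor that can be arbitrarily large, and a new banded estimator attains the optimum. We also replace the earlier expansion in the number of labels by a finite-sample law accurate to one label.

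## 1 Introduction

Neural recordings are expensive, so their usefulness for training is best measured against the labels that could have been bought instead. Lewis et al. [1] made this comparison precise. In their model, the task depends mostly on a few latent features, and recordings give a noisy view of those features. Their estimator learns the feature subspace from recordings and then penalizes task weights outside it. Their main theorem gives the number of labels this procedure saves.

That theorem leaves two questions open. First, it concerns one estimator, so a low exchange rate could reflect either poor data or poor use of the data. Second, it is an expansion at fixed dimension, with remainders that are not controlled as the dimension grows. It gives no guarantee at moderate sample sizes, which is where [1] predicts the largest savings.

We answer both questions in the same model. We prove an upper bound on the value that any estimator can guarantee, and we construct a polynomial-time estimator that attains it. The two match in relative terms on the *number of labels saved*. This is stronger than finding the leading constant of the minimax error, because with many labels the entire benefit of brain data is a lower-order term in the error.

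## 2 Related Work

**Brain Distillation.** Training with neural data has produced modest empirical gains [2, 3]. The model, the definition of value and the BEFS estimator used below come from [1], which is the closest work. It contains no lower bound on the error of other estimators.

**Shared Representations and Transfer.** Error rates are known for exactly shared subspaces [4, 5, 8] and approximately shared ones [6, 7]. Rates with unspecified constants do not determine an exchange rate. Njaradi et al. [9] obtain an exact trade-off between unlabelled and labelled samples for PCA followed by regression. Shabanzadeh et al. [10] give a deterministic equivalent for two-stage ridge regression and find regimes where it has the minimax exponent. Both exact formulas concern a specified estimator. Dar et al. [11] observed that an isotropic penalty around a source estimate can be far from the best linear rule, and Zhang et al. [12] weight a source estimate according to the spectra of the designs. Our estimator uses a similar idea when the source supplies only a subspace.

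**Scaling Laws for Ridge Regression.** The reduction from a fixed coefficient to a Gaussian one by rotation invariance appears in [13, 14], and Dicker [13] proved that ridge regression is asymptotically minimax on spheres. Fixed-point formulas for ridge error are standard [15, 16]. We also use the multivariate van Trees inequality [17], Bickel's trigonometric prior [18], blockwise shrinkage [19], and a perturbation bound of the type introduced by Cai and Zhang [20].

## 3 Problem Setup

**Generative Model.** Write $d$ for the input dimension, $k$ for the number of measured latents, and $p=d-k$. The model of [1] is
$$x\sim N(0,I_d),\qquad r=H^T(A^Tx+\eta_\ell)+\eta_r,\qquad y=\beta^Tx+\eta_y .$$
Here $A\in\mathbb R^{d\times k}$ has orthonormal columns and $H\in\mathbb R^{k\times d_r}$ has rank $k$. The noises are independent centered Gaussians with covariances $\Sigma_\ell$, $\sigma_r^2I$ and $\sigma^2$, where $\sigma_r\ge0$. The learner sees $n_B$ pairs $(x,r)$ and $n_T$ independent pairs $(x,y)$. Put
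$$w=A^T\beta,\qquad S=\Sigma_\ell+\sigma_r^2(HH^T)^{-1}.$$

**Evaluation Setup.** The excess error under an isotropic test distribution is $\varepsilon=\mathbb E\|\hat\beta-\beta\|^2$. Least squares on $n$ labels has error $\sigma^2d/(n-d-1)$. As in [1], the *value* of an estimator is the number of extra labels least squares needs to match it:
$$v=\sigma^2d/\varepsilon+d+1-n_T. \tag{1}$$
The exchange rate is $v/n_B$.

Let $\hat A$ be the subspace learned by BEFS (Section 5), and let $\gamma=\mathbb E\|(I-P_{\hat A})\beta\|^2$. For fixed dimensions and misalignment $m=\|\beta-Aw\|>0$, the main result of [1] is
$$v=\frac{\sigma^2p^2}{d\gamma}+o_{n_T}(1),\qquad \gamma=m^2+\frac{p\,w^TSw-m^2\operatorname{Tr}S}{n_B}+o(n_B^{-1}). \tag{2}$$

**The Optimal Value.** Fix $M\ge2$. Given $a,m,\delta$ and $\kappa\ge k$, put $s=\delta/a^2$. Let $\Theta$ contain all $(A,H,\Sigma_\ell,\sigma_r,\beta)$ with
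$$\|w\|\le a,\quad \|\beta-Aw\|\le m,\quad w^TSw\le\delta,\quad \|S\|\le Ms,\quad d_r\sigma_r^2\le\kappa\,\lambda_{\min}(HH^T).$$
The first three constraints bound the aligned signal, the misalignment and the task-relevant neural noise. The last two are regularity conditions and do not enter the answer. If the channels are divided evenly among the latents with fixed gain and noise, then $\kappa$ can be taken of order $k$ for every $d_r$.

Let $\varepsilon^*=\inf_{\hat\beta}\sup_\Theta\varepsilon$, where the infimum is over all estimators. The corresponding value $v^*$ in (1) is the largest that can be guaranteed on $\Theta$.

We consider any sequence of problems with $a,\delta,\sigma\in[1/M,M]$, $0\le m\le M$, $1\le k\le(1-1/M)d$, and
$$d\to\infty,\qquad n_T\to\infty,\qquad \frac{\kappa}{n_B}\to0,\qquad \frac{kd}{n_Bn_T}\to0. \tag{R}$$
The last condition is automatic when $n_T\gtrsim d$. The ratios $n_B/d$ and $n_T/d$ may tend to zero, to a constant, or to infinity at any speed. The latent dimension may be bounded or proportional to $d$, and $m$ may vanish.

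## 4 Results

**Overview.** We first sharpen (2) for BEFS. We then give the optimal value, which is the main result, and describe its consequences. Formal statements and proofs are in the Appendix.

**A finite-sample law for BEFS.** For real $n>k$, let $t>0$ and $e_\gamma(n)$ solve
$$e_\gamma=\frac kt+\frac p{t+p/\gamma},\qquad t(\sigma^2+e_\gamma)=n,\qquad\text{and put}\quad v_\gamma(n)=\frac{np^2}{d\gamma t+kp}. \tag{3}$$
In every dimension, for every $n_B$ and every $n_T\ge k+2$, optimally tuned BEFS satisfies (Theorem 1)
$$e_\gamma(n_T+1)\le\varepsilon\le e_\gamma(n_T-1),\qquad v_\gamma(n_T-1)\le v\le v_\gamma(n_T+1)+2. \tag{4}$$
The value in (2) is the limit of $v_\gamma(n)$ as $n\to\infty$.

**The optimal value of brain data.** For $t>0$, let $N=N(t)$ be the positive root of
$$N+\frac{pN}{N+ps+p\delta/(m^2+p/t)}=n_B, \tag{5}$$
and set
$$\gamma(t)=m^2+\frac{p\delta}{N+ps},\qquad \phi(t)=\frac k{t+k/a^2}+\frac p{t+p/\gamma(t)}. \tag{6}$$
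Let $\bar t$ be the unique solution of $t(\sigma^2+\phi(t))=n_T$. Put
$$\bar\varepsilon=\phi(\bar t),\qquad \bar v=d(1+\sigma^2/\bar\varepsilon)-n_T.$$
Our main result (Theorem 2) is that, under (R),
$$\boxed{\,v^*=(1+o(1))\,\bar v,\qquad \varepsilon^*=(1+o(1))\,\bar\varepsilon.\,} \tag{7}$$
The banded estimator of Section 5 attains both. The number $N$ acts as an effective brain sample size, and it lies strictly between $n_B-p$ and $n_B$.

**With plentiful recordings, the earlier rate misses one term.** Suppose $n_B\gg d$ and $n_T\gg d/(m^2+p\delta/n_B)$. Then (Theorem 3)
$$v^*=(1+o(1))\,\frac{\sigma^2}{d}\left(\frac{p^2}{m^2+p\delta/n_B}+\frac{k^2}{a^2}\right). \tag{8}$$
The first term agrees with (2), whose $\operatorname{Tr}S$ correction is negligible under (R). The second comes from also shrinking inside the learned subspace. The diminishing returns found in [1] are therefore unavoidable.

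**With moderately many recordings, BEFS wastes $d$ of them.** Let $n_B/d\to\nu\in(1,\infty)$ and $n_T\gtrsim d$. Even without recording noise, BEFS behaves like (6) with $N$ replaced by $n_B-d$. It is strictly suboptimal for every such $\nu$ (Theorem 3). For $m=0$ and $n_T\gg d$,
$$\frac{v^*}{v^{\rm BEFS}}\to\frac{\nu+s}{\nu-1+s}. \tag{9}$$
This ratio is $5/3$ at $\nu=2$, $s=1/2$, and is unbounded as $\nu\downarrow1$ and $s\downarrow0$.

**When is a recording worth its price?** Ridge regression beats least squares without any brain data, so a purchasing decision should subtract its value $v_0$. For $n_B/d\to\nu\in(0,\infty)$ and $n_T\gg d$, Theorem 3 gives the net exchange rate
$$\frac{v^*-v_0}{n_B}\to\rho(\nu)=\frac{\sigma^2}{a^2+m^2}\cdot\frac{a^2}{\delta+m^2(1+s+\nu_*)},\qquad \nu_*+\frac{\nu_*}{\nu_*+s+\delta/m^2}=\nu, \tag{10}$$
where $\nu_*=\nu$ if $m=0$. This rate is nonincreasing in $\nu$, and its supremum is
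$$\rho_0=\frac1{\mathrm{SNR}_T}\cdot\frac{R^2}{1-R^2},\qquad \mathrm{SNR}_T=\frac{a^2+m^2}{\sigma^2},\qquad R^2=\frac{a^2}{(1+s)(a^2+m^2)}. \tag{11}$$
When $S=sI$ and the norm constraints are tight, $R^2$ is the fraction of the variance of $\beta^Tx$ that can be decoded from one recording.

Let $c_B$ and $c_T$ be the prices of a recording and a label. In this regime, some purchase of brain data pays off exactly when $c_B/c_T<\rho_0$. The criterion in [1], which uses the least-squares baseline, reads $c_B/c_T<\sigma^2/\delta$ here. The two thresholds agree at $m=0$, and $\rho_0$ is smaller otherwise.

## 5 Methods

**Brain Encoding Foundation Student (BEFS).** The estimator of [1] obtains $\hat A$ by rank-$k$ least-squares regression of recordings on inputs. It then minimizes
$$n_T^{-1}\|y-X^{(T)}\beta\|^2+\lambda\|(I-P_{\hat A})\beta\|^2.$$

**Banded Encoding Student (BES).** Our estimator has a number of bands $L$ and penalties $\lambda_0,\dots,\lambda_L$. It has four steps.

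1. *Channel stage.* Let $\hat V$ contain the top $k$ right singular vectors of the first $n_0=\lceil\sqrt{\kappa n_B}\rceil$ recordings. Let $X_1,R_1$ be the remaining $n_1=n_B-n_0$ inputs and recordings, and put $Z=R_1\hat V$.
2. *Encoding stage.* Fit $\bar A=(X_1^TX_1+dsI)^{-1}X_1^TZ$.
3. *Banding stage.* Sort the eigenvectors of $X_1^TX_1$ by increasing eigenvalue, using a uniformly random basis of the null space. Split them into $L$ consecutive groups of nearly equal size, with projectors $\Pi_j$. From band $j$, remove a $k$-dimensional subspace containing the columns of $\Pi_j\bar A$. Let $Q_j$ project onto the rest of the band, and put $Q_0=I-\sum_{j\ge1}Q_j$.
4. *Task stage.* Minimize $\sigma^{-2}\|y-X^{(T)}\beta\|^2+\sum_{j=0}^L\lambda_j\|Q_j\beta\|^2$.

The hyperparameters are specified in Lemma 6. They depend only on the problem sizes, $\sigma$, and the constants defining $\Theta$.

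**Interpretation.** A finite stimulus set probes some input directions much better than others. An absent neural response is strong evidence in a well-probed direction and weak evidence in a poorly probed one. BEFS gives both the same penalty. BES matches the penalty to the strength of the evidence.

**Value derivation sketch.** Both bounds reduce to the functional $\mathbb E\operatorname{Tr}(W_T+\Lambda)^{-1}$, where $W_T$ is the Gram matrix of the task inputs. For BES, $\Lambda$ is the penalty matrix. For the lower bound, $\Lambda$ bounds the information about $\beta$ in the prior and the recordings. We obtain it by splitting each change of $\beta$ optimally between the brain features and the misaligned component. The two matrices have asymptotically the same spectrum. We evaluate the functional with an error equivalent to a bounded number of labels, which preserves the value however large $n_T$ is.

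## 6 Discussion

Once recordings greatly outnumber input dimensions, a better algorithm can add at most about $\sigma^2k^2/(da^2)$ labels to the many-label value found in [1]. With fewer recordings the algorithm matters much more, and this is where the net exchange rate is highest.

The optimal value is a worst-case guarantee over $\Theta$, and a particular brain may be worth more. As in [1], the hyperparameters use population constants, and we do not prove adaptation to them. We treat isotropic test inputs and give no convergence rate in (7). The optimal value when $n_B$ is comparable to $\kappa$ remains open.

# Appendix

## A Proofs

### A.1 Notation

Dividing the labels by $\sigma$ leaves all values unchanged, so the proofs take $\sigma=1$. Write $n=n_T$, $X=X^{(T)}$, $W_T=X^TX$ and $\tau=m^2/p$. Let $e_y$ be the vector of label noise. Matrix norms are operator norms unless marked otherwise. Define
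$$F(\Lambda)=\mathbb E\operatorname{Tr}(W_T+\Lambda)^{-1},\qquad V(\Lambda)=d/F(\Lambda)+d+1-n.$$
The function $F$ is convex and decreasing, and depends only on the eigenvalues of $\Lambda$.

A *spectrum* is a measure of mass $d$ on $(0,\infty)$. We identify a positive definite matrix with its eigenvalue counting measure. For a spectrum $\Lambda$, put
$$\psi_\Lambda(t)=\int\frac{\lambda}{\lambda+t}\,\Lambda(d\lambda),\qquad \Omega_\Lambda(t)=\frac{\psi_\Lambda(t)}{d-\psi_\Lambda(t)}.$$
The function $\Omega_\Lambda$ is decreasing. Multiplying $t$, or each eigenvalue, by a factor in $[1/K,K]$ changes $\psi$ and $d-\psi$ by factors in $[1/K,K]$.

We use two standard facts.

**(G)** For an $i\times j$ standard Gaussian matrix, the largest singular value exceeds $\sqrt i+\sqrt j+\omega$ with probability at most $e^{-\omega^2/2}$. If $i\ge j$, the smallest is below $\sqrt i-\sqrt j-\omega$ with probability at most $e^{-\omega^2/2}$ [21].

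**(MP)** Let $\mu$ be the Marchenko–Pastur law for an unnormalized $p\times p$ Wishart matrix with $n_B$ degrees of freedom. It is supported in $[(\sqrt{n_B}-\sqrt p)_+^2,(\sqrt{n_B}+\sqrt p)^2]$. For $z>0$,
$$\int\frac{\mu(dx)}{x+z}=\frac1{N+z},\qquad\text{where } N>0,\quad N+\frac{pN}{N+z}=n_B. \tag{12}$$
Suppose $n_B/p$ has a finite limit. The empirical eigenvalue law of a standard Wishart matrix of size $(1+o(1))p$, with $(1+o(1))n_B$ degrees of freedom, is then at expected Wasserstein-1 distance $o(p)$ from $\mu$. This follows from [22] and the boundedness of second moments after division by $p$. If the limit is zero, both laws have expected mean $o(p)$.

### A.2 General

**Lemma 1 (Block penalties).** Let $Q_0,\dots,Q_L$ be mutually orthogonal projectors with fixed ranks $p_j$ and sum $I$, independent of the task data. Put $\Lambda=\sum_j\lambda_jQ_j$ and $\gamma_j=\mathbb E\|Q_j\beta\|^2$. If $F(\Lambda)<\infty$, the estimator $(W_T+\Lambda)^{-1}X^Ty$ has error
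$$F(\Lambda)+\sum_{j:\lambda_j>0}g_j\lambda_j(\lambda_j\gamma_j-p_j),$$
where the $g_j>0$ depend only on $n$, the ranks and the penalties.

*Proof.* Put $G=(W_T+\Lambda)^{-1}$. The estimation error is $GX^Te_y-G\Lambda\beta$. Averaging its squared norm over $e_y$ gives
$$\operatorname{Tr}G-\operatorname{Tr}\Lambda G^2+\beta^T\Lambda G^2\Lambda\beta.$$
Condition on the projectors. The law of $G$ is invariant under orthogonal maps that preserve each block. Hence $\mathbb EG^2$, restricted to the penalized blocks, equals $\sum g_jQ_j$. Substitute this and average over the projectors. ∎

**Lemma 2 (Deterministic equivalent).** If $\Lambda\succ0$ and $\operatorname{Tr}\Lambda^{-1}\le K$, there is $t\ge0$ with
$$F(\Lambda)=\operatorname{Tr}(\Lambda+tI)^{-1},\qquad \left|t-\frac n{1+F(\Lambda)}\right|\le C_K.$$

*Proof.* Take $\Lambda$ diagonal. Let
$$J=(I+X\Lambda^{-1}X^T)^{-1}=I-XGX^T,\qquad h=\mathbb E\operatorname{Tr}J.$$
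Jensen's inequality gives $h\ge n/(1+K)$.

Define $J_i$ in the same way with the $i$th column $c_i$ of $X$ removed. The difference $J_i-J$ has rank at most one and lies between $0$ and $I$. Thus $h_i=\mathbb E\operatorname{Tr}J_i\in[h,h+1]$. By the Schur complement formula, $1/G_{ii}=\lambda_i+q_i$, where $q_i=c_i^TJ_ic_i$ has mean $h_i$. Jensen's inequality and the trace of $J=I-XGX^T$ give
$$\mathbb EG_{ii}\ge\frac1{\lambda_i+h+1},\qquad h=n-d+\sum_i\lambda_i\mathbb EG_{ii}. \tag{13}$$

For the reverse bound, note that given $J_i$, the variable $q_i-\operatorname{Tr}J_i$ is a sum of $n$ independent centered $\chi_1^2$ variables with weights in $[0,1]$. Also, $\operatorname{Tr}J_i$ differs by a constant from
$$\operatorname{Tr}\big(I+\Lambda_{-i}^{-1/2}X_{-i}^TX_{-i}\Lambda_{-i}^{-1/2}\big)^{-1},$$
which changes by at most one when a row is replaced. The bounded differences inequality therefore gives $\mathbb E(q_i-h_i)^4\le Cn^2$. Splitting according to whether $q_i\ge h_i/2$, and using $\lambda_i\ge1/K$,
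$$\mathbb E\frac{(q_i-h_i)^2}{\lambda_i+q_i}\le\frac{Cn}{h_i}+Kh_i^2\frac{Cn^2}{h_i^4}\le C_K.$$
Consequently
$$\mathbb EG_{ii}=\frac1{\lambda_i+h_i}+\frac1{(\lambda_i+h_i)^2}\,\mathbb E\frac{(q_i-h_i)^2}{\lambda_i+q_i}\le\frac{\lambda_i+h_i+C_K}{(\lambda_i+h_i)^2}.$$

So $\mathbb EG_{ii}=1/(\lambda_i+t_i)$, with every $t_i$ in $\mathcal I=[h-C_K,h+1]\cap[0,\infty)$. By continuity, $F=\operatorname{Tr}(\Lambda+tI)^{-1}$ for some $t\in\mathcal I$. The identity in (13) reads $n=h+\sum_it_i\mathbb EG_{ii}$. Thus $n/(1+F)$ is a weighted average of $h$ and the $t_i$, and also lies in $\mathcal I$. ∎

### A.3 BEFS Scaling Law

**Theorem 1 (Finite-sample law).** Let $\hat A$ be any rank-$k$ estimate independent of the task data, with $k\ge0$ and $\gamma=\mathbb E\|(I-P_{\hat A})\beta\|^2>0$. Let $n_T\ge k+2$. Then the BEFS penalty $\sigma^2p/(n_T\gamma)$ is exactly optimal, and the resulting error and value satisfy (4). With everything except $n_T$ fixed,
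$$v=\frac{\sigma^2p^2}{d\gamma}+O(1/n_T).$$

*Proof.* Put $P=P_{\hat A}$, $Q=I-P$, $\lambda=p/\gamma$ and $G=(W_T+\lambda Q)^{-1}$.

*Optimality.* By Lemma 1, the error at any penalty depends on $(\hat A,\beta)$ only through $\gamma$. We may therefore fix $Q$ and draw $Q\beta$ from $N(0,Q/\lambda)$. Any other BEFS estimate equals $GX^Ty+Dy$, where $D$ depends on $X$ and satisfies $DXP=0$. Given $X$, the cross-covariance of $GX^Ty-\beta$ and $Dy$ is
$$GX^TD^T-GQX^TD^T=G(DXP)^T=0.$$
So $GX^Ty$ is optimal. By Lemma 1, its error is $\varepsilon=F(\lambda Q)$.

*Removing the unpenalized block.* Split $X=[X_P,X_Q]$ in a basis adapted to $P$, and put $n'=n-k$. The lower block of $G$ is $G'=(W'+\lambda I)^{-1}$, where
$$W'=X_Q^T(I-X_PX_P^\dagger)X_Q$$
is Wishart with $n'$ degrees of freedom. The upper block is
$$(X_P^TX_P)^{-1}+X_P^\dagger X_QG'(X_P^\dagger X_Q)^T.$$
Given $X_P$, the Gaussian matrix $X_P^\dagger X_Q$ is independent of $W'$. Writing $g=\operatorname{Tr}G'$ and using $\mathbb E\operatorname{Tr}(X_P^TX_P)^{-1}=k/(n-k-1)$, we get
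$$1+\varepsilon=\frac{n-1}{n-1-k}(1+\mathbb Eg). \tag{14}$$
Let $f(x)$ be the positive root of $\lambda f^2+(x-p+\lambda)f=p$. In (3) we have $p/(t+\lambda)=f(n-k)$, and so
$$1+e_\gamma(n)=\frac n{n-k}\big(1+f(n-k)\big). \tag{15}$$

*The two bounds.* Applying (13) to $W'$ gives $\mathbb Eg\ge f(n'+1)$. Gaussian integration by parts gives
$$\mathbb E\operatorname{Tr}W'G'=\mathbb E\big[n'g-g\operatorname{Tr}W'G'-\operatorname{Tr}W'G'^2\big].$$
Since $W'G'=I-\lambda G'$, this is
$$p=(n'-1-p+\lambda)\mathbb Eg+\lambda(\mathbb Eg)^2+\lambda\big(\operatorname{Var}g+\mathbb E\operatorname{Tr}G'^2\big). \tag{16}$$
Hence $\mathbb Eg\le f(n'-1)$. Together with (14) and (15), these inequalities prove the error bounds in (4). The value bounds follow from the identity $v_\gamma(n)=d(1+1/e_\gamma(n))-n$.

For fixed dimensions, the last term in (16) is $O(n^{-2})$. Thus $\varepsilon=e_\gamma(n-1)+O(n^{-3})$ and $v=v_\gamma(n-1)+O(1/n)$. Finally, $t=n+O(1)$ in (3). ∎

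### A.4 The Benchmark Spectrum

From now on assume (R). By passing to subsequences, it suffices to treat two cases.

- **Case I:** $n_B/d\to\nu\in[0,\infty)$. Then (R) gives $k=o(\min(d,n))$.
- **Case II:** $n_B/d\to\infty$.

Constants $c,C$ may depend on $M$ and, in Case I, on $\nu$. We fix a small $\eta>0$ and send it to zero last. Constants $C_\eta$ and the rates in $o(1)$ terms may depend on $\eta$.

Define the increasing concave function
$$\lambda(x)=\left(\tau+\frac\delta{x+ps}\right)^{-1},\qquad\text{and put}\quad\lambda_B=\lambda(n_B).$$
Let $\bar\Lambda$ be the spectrum with mass $k$ at $k/a^2$ and mass $p$ distributed as $\lambda(x)$ for $x\sim\mu$. With $z=ps+\delta t/(1+t\tau)$,
$$\frac1{t+\lambda(x)}=\frac\tau{1+t\tau}+\frac{\delta}{(1+t\tau)^2(x+z)}.$$
By (12), its integral against $\mu$ is $1/(t+\lambda(N))$, with $N$ as in (5). Since $\lambda(N)=p/\gamma(t)$,
$$\phi(t)=\int\frac{\bar\Lambda(d\lambda)}{t+\lambda}.$$
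In particular $t(1+\phi(t))$ increases from $0$ to $\infty$, so $\bar t$ is well defined. Also $d/\phi(t)=t(1+\Omega_{\bar\Lambda}(t))$, which gives
$$\bar v=n\,\Omega_{\bar\Lambda}(\bar t). \tag{17}$$

We have $\bar\varepsilon\le2a^2+m^2$, so $\bar t\asymp n$. For all $x\ge0$, $\lambda(x)\ge cd$. On the support of $\mu$ we have $x+ps\asymp n_B+p$, so $\lambda(x)\asymp\lambda_B$. In Case I, $\lambda_B\asymp d$. In Case II, $\lambda(x)=(1+o(1))\lambda_B$ uniformly on the support. Writing $\bar\psi=\psi_{\bar\Lambda}(\bar t)$, we obtain
$$\bar\psi\ge cd\min(1,\lambda_B/\bar t),\qquad d-\bar\psi\ge cd\min(1,\bar t/\lambda_B),\qquad \bar v\ge c\min(n,\lambda_B)\to\infty. \tag{18}$$

**Lemma 3 (From spectrum to value).** If $\operatorname{Tr}\Lambda^{-1}\le C$ and $\Omega_\Lambda(\bar t)=(1+O(\eta))\Omega_{\bar\Lambda}(\bar t)$, then $V(\Lambda)=(1+O(\eta))\bar v$ for large $d$.

*Proof.* Take $t$ from Lemma 2. Then $d/F=t(1+\Omega_\Lambda(t))$ and $(1+F)t=n+O(1)$. Hence
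$$V(\Lambda)=(n+O(1))\,\Omega_\Lambda(t)+O(1).$$
If $F\le\bar\varepsilon$, then $V\ge\bar v$ and $t\ge\bar t-C$. The latter gives $\Omega_\Lambda(t)\le(1+C/n)\Omega_\Lambda(\bar t)$, so $V\le(1+O(\eta))\bar v$ by (17) and (18).

If $F>\bar\varepsilon$, then $V\le\bar v+1$ and $t\le\bar t+C$. The same argument gives $V\ge(1-O(\eta))\bar v$. ∎

**Lemma 4 (Stability).** Starting from $\bar\Lambda$, any bounded number of the following operations changes $\Omega(\bar t)$ by a factor $1+O(\eta)+o(1)$.

- (a) Multiply each eigenvalue by $1+O(\eta)$.
- (b) Increase each eigenvalue by at most $C\eta\min(\bar t,\lambda_B)$.
- (c) If $\bar t\ge\lambda_B$, increase the eigenvalues by a total of $o(d\lambda_B)$.
- (d) In Case I, replace $\mu$ in the definition of $\bar\Lambda$ by a law on $[0,\infty)$ within Wasserstein-1 distance $C\eta d$.
- (e) In Case I, move mass at most $C_\eta k$ within $(0,C_\eta d]$.

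*Proof.* We bound the changes in $\psi$ and $d-\psi$ and compare them with (18). Operation (a) was treated in A.1.

In (b), $\psi$ grows by at most $C\eta d\min(1,\lambda_B/\bar t)$. Each term of $d-\psi$ shrinks by a factor at most $1+C\eta$.

In (c), both quantities change by $o(d\lambda_B/\bar t)$.

In (d), we use $0\le\lambda'(x)\le1/\delta$ and $\lambda(x)\ge cd$. The integrand has Lipschitz constant at most $C\bar t/(\bar t+d)^2$ in $x$. Both quantities therefore change by at most $C\eta d\min(d/\bar t,\bar t/d)$.

In (e), both change by at most $C_\eta k\min(1,d/\bar t)$, and $k=o(\min(d,\bar t))$. ∎

### A.5 BES Brain Stage

All estimates in this subsection are uniform over $\Theta$.

**Lemma 5 (Channel stage).** Outside an event of probability $o(1/n_B)$ determined by the first $n_0$ recordings,
$$Z=(X_1A+\Xi)U$$
for an invertible $U$. Conditionally on those recordings, $\Xi$ is independent of $X_1$ and has independent $N(0,\hat S)$ rows, with $\hat S\preceq(1+o(1))S$.

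*Proof.* Rotate and rescale the channels so that $H=[H_1,0]$ and the smallest singular value of $H_1$ is one. Then $\sigma_r^2\le C$ and $d_r\sigma_r^2\le\kappa$.

Write the first $n_0$ recordings as $[T,E]$. The rows of $T$ have covariance at least $(1+\sigma_r^2)I$, and $E$ is independent noise. Let $\varsigma$ be the smallest singular value of $T$, and let $P_T$ project onto its column space. Apply (G) with $\omega=(\kappa n_0)^{1/4}=o(\sqrt{n_0})$. With probability at least $1-3\exp(-n_B^{1/4}/2)$,
$$\varsigma^2\ge(1+\sigma_r^2-o(1))n_0,\qquad \|E\|^2\le(\sigma_r^2+o(1))n_0,\qquad \|P_TE\|=o(\sqrt{n_0}).$$

Split $\hat V$ into blocks $V_1,V_2$. Let $D\succeq\varsigma^2I$ be the diagonal matrix of the top $k$ squared singular values of $[T,E]$. The eigenvector equation gives
$$V_2=E^TEV_2D^{-1}+E^TTV_1D^{-1}.$$
Since $[T,E]\hat VD^{-1/2}$ has orthonormal columns, $\|TV_1D^{-1/2}\|\le1+\|E\|/\varsigma\le2$. Therefore
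$$\|V_2\|\le\frac{2\varsigma\|P_TE\|}{\varsigma^2-\|E\|^2}=o(1).$$
The representation of $Z$ holds with $U=H_1V_1$ and
$$\hat S=\Sigma_\ell+\sigma_r^2(H_1V_1V_1^TH_1^T)^{-1}\preceq S/(1-\|V_2\|^2).$$
∎

**Lemma 6 (Signal in each block).** Choose the hyperparameters as follows.

- In Case I, take $L=\lceil1/\eta\rceil$, $\lambda_0=Lk/(a^2+m^2)$ and $\lambda_j=(1-\eta)\lambda(x_j^*)$. Here $x_j^*$ is the $(j-1)/L$ quantile of $\mu$, and $x_1^*$ is the left end of its support.
- In Case II, take $L=1$, $\lambda_0=(1-\eta)k/a^2$ and $\lambda_1=(1-\eta)\lambda_B$.

Then, for large $d$, $\lambda_j\gamma_j\le p_j$ for all $j$, where $\gamma_j=\mathbb E\|Q_j\beta\|^2$ and $p_j=\operatorname{rank}Q_j$.

*Proof.* The exceptional event of Lemma 5 adds $o(1/n_B)$ to each $\gamma_j$. This is negligible against the bounds below, so we condition on a good outcome of the channel stage.

Put $W=X_1^TX_1$, $b=\beta-Aw$ and $\tilde A=\bar AU^{-1}$. For $j\ge1$ we have $Q_j\tilde A=0$. Thus $Q_j\beta=Q_je$, where
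$$e=\beta-\tilde Aw=b+e_1+e_2,$$
$$e_1=ds(W+dsI)^{-1}Aw,\qquad e_2=-(W+dsI)^{-1}X_1^T\Xi w.$$

*Case I.* The bound for $j=0$ follows from $\|\beta\|^2\le a^2+m^2$. Given the eigenvalues $x_i$ of $W$, each eigenvector $u_i$ is uniform on the sphere. Since $b\perp Aw$,
$$\mathbb E[(u_i^Te)^2\mid x_1,\dots,x_d]\le\frac{m^2}d+\frac{ds^2a^2+x_i\,w^T\hat Sw}{(x_i+ds)^2}\le\frac{1+o(1)}{\lambda(x_i)}.$$
The function $1/\lambda$ is decreasing, is $O(1/d)$, and has slope $O(d^{-2})$. Sum over band $j$ and use (MP) to couple the ordered eigenvalues with the quantiles of $\mu$. This gives
$$\gamma_j\le(1+o(1))\frac{d/L}{\lambda(x_j^*)}+o(1)=(1+o(1))\frac{p_j}{\lambda(x_j^*)}.$$

*Case II.* Put $\gamma'=m^2+p\delta/n_B=(1+o(1))p/\lambda_B$. By (G), the event $\mathcal E=\{W\succeq n_1I/2\}$ fails with probability at most $e^{-cn_B}$, which is again negligible.

On $\mathcal E$, $\|e_1\|^2\le C(d/n_B)^2=o(\gamma')$. Given $X_1$, the vector $e_2$ is centered Gaussian with covariance at most $(1+o(1))\delta W^{-1}$. Using $\mathbb EW^{-1}=I/(n_1-d-1)$,
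$$\mathbb E\big[\|(I-P_A)e\|^2\mathbf 1_{\mathcal E}\big]\le(1+o(1))\gamma',\qquad \mathbb E\big[\|e\|^4\mathbf 1_{\mathcal E}\big]\le C\gamma'^2.$$

By (G), the matrix $\tilde A-A=(W+dsI)^{-1}(X_1^T\Xi-dsA)$ has norm $O_P(\sqrt{d/n_B})$. The bounded variable $\|Q_0-P_A\|$ therefore tends to zero in every moment. Now
$$\|Q_1e\|\le\|(I-P_A)e\|+\|Q_0-P_A\|\,\|e\|,\qquad \|Q_0\beta\|\le a+C\|Q_0-P_A\|.$$
Cauchy–Schwarz gives $\gamma_1\le(1+o(1))\gamma'$ and $\gamma_0\le(1+o(1))a^2$. ∎

### A.6 A Bound for Every Estimator

We construct a prior on $\Theta$. Choose $\alpha,\zeta>0$ with $\alpha^2+\zeta^2=1$. In Case I take $\alpha=\eta$. In Case II take $\zeta=c_0\eta$, for a small constant $c_0$.

The *shell law* on $\mathbb R^j$ with radii $r_0<r_1$ has a uniform direction and an independent radius with density proportional to $\sin^2\big(\pi(r-r_0)/(r_1-r_0)\big)$ on $[r_0,r_1]$. Its score is radial and has $L^2$ norm at most $(j-1)/r_0+2\pi/(r_1-r_0)$. If $r_1-r_0\ge\eta r_0$, its Fisher information matrix is therefore at most
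$$(j+C_\eta)\,r_0^{-2}I. \tag{19}$$

Let $\pi_0$ be the joint density of three independent variables:

- $u\in\mathbb R^k$, with the shell law of radii $(1-2\eta)a$ and $(1-\eta)a$;
- $b\in\mathbb R^p$, with the shell law of radii $(1-\eta)m$ and $m$;
- $\Gamma\in\mathbb R^{p\times k}$, with independent $N(0,\zeta^2/p)$ entries.

If $m=0$, set $b=0$ and omit the terms involving it. Define
$$B=\begin{pmatrix}\alpha I_k\\ \Gamma\end{pmatrix},\qquad \beta=Bu+\begin{pmatrix}0\\b\end{pmatrix}.$$
The first $k$ channels record $B^Tx$ plus $N(0,sI)$ noise, and the other channels are zero. Finally, put
$$\Delta=\|B^TB-I\|+\|\Gamma^Tb\|/a,\qquad \chi=\min\{1,(2-8\Delta/\eta)_+\},\qquad \pi_1=\frac{\chi^2\pi_0}{\mathbb E_{\pi_0}\chi^2}.$$

**Lemma 7 (The prior).** The prior $\pi_1$ is supported on $\Theta$, is invariant under $\Gamma\mapsto-\Gamma$, and satisfies $\pi_1\le(1+o(1))\pi_0$.

*Proof.* The model above has
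$$A=B(B^TB)^{-1/2},\quad H=[(B^TB)^{1/2},0],\quad \sigma_r=0,\quad S=\Sigma_\ell=s(B^TB)^{-1}.$$
On the support, $\Delta\le\eta/4$, so $\|S\|\le2s$. The distance from $\beta$ to the column space of $B$ is at most $\|b\|\le m$. Its projection onto that space is $Bu'$, where
$$u'=u+(B^TB)^{-1}\Gamma^Tb,\qquad \|u'\|\le(1-\eta/2)a.$$
Thus $\|w\|=\|Bu'\|\le a$ and $w^TSw=s\|u'\|^2\le\delta$.

The symmetry is immediate. It remains to show that $\pi_0(\Delta\le\eta/8)\to1$. In Case I, (G) gives $\|\Gamma^T\Gamma-\zeta^2I\|\to0$ in probability, and $\mathbb E\|\Gamma^Tb\|^2\le km^2/p\to0$. In Case II, (G) gives $\Delta\le C\zeta$ with probability tending to one, which suffices for small $c_0$. ∎

Let $W_B$ and $W_T'$ be the Gram matrices of the last $p$ columns of the brain and task designs. Put
$$K=\frac p{\zeta^2a^2}I+\frac{W_B}\delta,\qquad \Lambda_2=(\tau I+K^{-1})^{-1}.$$

**Lemma 8 (Information bound).** Fix $\theta\in\{0,1\}$. For large $d$, conditionally on both designs, every estimator has $\pi_1$-average squared error at least $\operatorname{Tr}(W_T+\Lambda)^{-1}$. Here
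$$\Lambda=(1+C\eta)\operatorname{diag}(\lambda_uI_k,\Lambda_2)+C_\eta I,$$
$$\lambda_u=\frac1{\alpha^2}\left[\frac k{a^2}+\theta\Big(\zeta^2\frac{\operatorname{Tr}\Lambda_2}p+\frac{Cp}k\Big)+2(1-\theta)\zeta^2\frac{\operatorname{Tr}W_T'}p\right].$$

*Proof.* Put $D=(I+\tau K)^{-1}$, so that $0\preceq D\preceq I$. For $z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^p$, let $f=z_2-\theta\Gamma z_1/\alpha$. Define a vector field $\xi=(\dot u,\dot\Gamma,\dot b)$ on the parameters by
$$\dot u=z_1/\alpha,\qquad \dot\Gamma=Df\,u^T/\|u\|^2,\qquad \dot b=(I-D)f.$$
A dot will denote differentiation along $\xi$. Then
$$\dot\beta=\big(z_1,\ z_2+(1-\theta)\Gamma z_1/\alpha\big),$$
which has mean $z$ by the symmetry of $\pi_1$.

Let $\mathcal L$ be the likelihood, and put $\mathcal S=\operatorname{div}(\pi_1\mathcal L\,\xi)/(\pi_1\mathcal L)$. The function $\sqrt{\pi_1}$ is Lipschitz and compactly supported away from $u=0$. For any estimator of finite risk, integration by parts in the parameters gives
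$$\mathbb E[(\hat\beta-\beta)\mathcal S]=z. \tag{20}$$

Write $\mathcal S=\mathcal S_T+\mathcal S_B+\mathcal S_1$. The first two terms are the derivatives of the task and brain log-likelihoods, and $\mathcal S_1=\operatorname{div}(\pi_1\xi)/\pi_1$. Given the parameters, $\mathcal S_T$ and $\mathcal S_B$ are independent and centered. The three terms are therefore orthogonal, and we bound them separately.

*Likelihood terms.* By Lemma 7,
$$\mathbb E\mathcal S_T^2=\mathbb E_{\pi_1}\dot\beta^TW_T\dot\beta\le z^TW_Tz+2(1-\theta)\frac{\zeta^2}{\alpha^2}\frac{\operatorname{Tr}W_T'}p\|z_1\|^2,$$
$$\mathbb E\mathcal S_B^2=\frac1s\mathbb E_{\pi_1}\operatorname{Tr}\dot\Gamma^TW_B\dot\Gamma\le\frac{1+C\eta}\delta\,\mathbb E_{\pi_0}f^TDW_BDf.$$

*The cutoff.* We have $\mathcal S_1=\mathcal S_0+2\dot\chi/\chi$, where $\mathcal S_0=\operatorname{div}(\pi_0\xi)/\pi_0$. On the support of $\chi$, $\|\Gamma\|\le2$, and hence $|\dot\chi|\le C_\eta\|z\|$. Therefore
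$$\mathbb E_{\pi_1}\mathcal S_1^2=\frac{\mathbb E_{\pi_0}(\chi\mathcal S_0+2\dot\chi)^2}{\mathbb E_{\pi_0}\chi^2}\le(1+C\eta)\mathbb E_{\pi_0}\mathcal S_0^2+C_\eta\|z\|^2.$$

*The product prior.* Expectations in this paragraph are under $\pi_0$. The variable $\mathcal S_0$ is a sum of one term for each of $u,\Gamma,b$. The first depends only on $u$. The second depends on $(u,\Gamma)$ and is centered given $u$. The third is centered given $(u,\Gamma)$. So they are orthogonal.

By (19), the second moments of the first and third terms are at most
$$\frac{(1+C\eta)(k+C_\eta)}{\alpha^2a^2}\|z_1\|^2\qquad\text{and}\qquad\frac{1+C\eta}\tau\,\mathbb E\|(I-D)f\|^2.$$
The second term is $\operatorname{div}_\Gamma\dot\Gamma-(p/\zeta^2)\langle\Gamma,\dot\Gamma\rangle$. By Gaussian integration by parts, its second moment is
$$\frac p{\zeta^2}\mathbb E\|\dot\Gamma\|_F^2+\mathbb E\operatorname{Tr}\big[(\partial\dot\Gamma/\partial\Gamma)^2\big]=\frac p{\zeta^2}\mathbb E\frac{\|Df\|^2}{\|u\|^2}+\frac\theta{\alpha^2}\operatorname{Tr}(D^2)\,\mathbb E\frac{(u^Tz_1)^2}{\|u\|^4}.$$
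The last term is at most $C\theta p\|z_1\|^2/(\alpha^2k)$.

*Summing.* The three contributions containing $f$ total at most $1+C\eta$ times
$$\mathbb E_{\pi_0}f^T\big[DKD+\tau^{-1}(I-D)^2\big]f=\mathbb E_{\pi_0}f^T\Lambda_2f=z_2^T\Lambda_2z_2+\theta\frac{\zeta^2}{\alpha^2}\frac{\operatorname{Tr}\Lambda_2}p\|z_1\|^2.$$
Adding the other contributions gives $\mathbb E\mathcal S^2\le z^T(W_T+\Lambda)z$.

For a unit vector $q$, take $z=(W_T+\Lambda)^{-1}q$. Equation (20) and Cauchy–Schwarz give
$$\mathbb E\big(q^T(\hat\beta-\beta)\big)^2\ge q^T(W_T+\Lambda)^{-1}q.$$
Sum over an orthonormal basis. ∎

### A.7 The Optimal Value

**Theorem 2 (Optimal value of brain data).** Along every sequence of problems satisfying (R) and the bounds stated with it,
$$v^*=(1+o(1))\bar v,\qquad \varepsilon^*=(1+o(1))\bar\varepsilon.$$
With suitable deterministic hyperparameters, BES has worst-case value $(1+o(1))\bar v$ over $\Theta$.

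*Proof.* **BES attains $\bar v$.** Let $\Lambda$ be the penalty matrix of Lemma 6. Its spectrum is deterministic and $\operatorname{Tr}\Lambda^{-1}\le C$. By Lemmas 1 and 6, the error of BES is at most $F(\Lambda)$ throughout $\Theta$.

In Case II, this spectrum arises from $\bar\Lambda$ by operation (a) of Lemma 4. In Case I, rounding $\mu$ down to the quantiles $x_j^*$ moves it by at most $Cd/L$ in Wasserstein distance. The spectrum then arises by (d), (e) and (a). In both cases, Lemma 3 shows that BES has value at least $(1-C\eta)\bar v$ for large $d$.

**No estimator does better.** We use Lemma 7 to bound $\varepsilon^*$ from below by the Bayes risk under $\pi_1$, and then apply Lemma 8. Each deterministic matrix $\Lambda'$ below satisfies $\operatorname{Tr}\Lambda'^{-1}\le C$.

*Case I.* Take $\theta=1$. Then $\Lambda$ is independent of $W_T$, so $\varepsilon^*\ge\mathbb EF(\Lambda)$.

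Let $x_i$ be the ordered eigenvalues of $W_B$. Those of $\Lambda_2$ are at most $\zeta^{-2}\lambda(x_i)$. By convexity and orthogonal invariance of $F$, we may replace $\lambda_u$ and these eigenvalues by their expectations. Concavity gives $\mathbb E\lambda(x_i)\le\lambda(\mathbb Ex_i)$. Thus $\varepsilon^*\ge F(\Lambda')$, where
$$\Lambda'=(1+C\eta)\operatorname{diag}\big((\mathbb E\lambda_u)I_k,\ \lambda(\mathbb Ex_1),\dots,\lambda(\mathbb Ex_p)\big)+C_\eta I.$$
Here $\mathbb E\lambda_u\le C_\eta d$. By (MP) and Jensen's inequality, the empirical law of the numbers $\mathbb Ex_i$ is within $o(d)$ of $\mu$. So $\Lambda'$ arises from $\bar\Lambda$ by (d), (e), (a) and (b). Lemma 3 gives $v^*\le V(\Lambda')\le(1+C\eta)\bar v$.

*Case II, with $\bar t\ge\lambda_B$.* Take $\theta=1$. Rotation invariance and concavity give
$$\mathbb E\Lambda_2\preceq\left(\tau+\Big(\frac p{\zeta^2a^2}+\frac{n_B}\delta\Big)^{-1}\right)^{-1}I=(1+o(1))\lambda_BI. \tag{21}$$
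By convexity, $\varepsilon^*\ge F(\Lambda')$, where
$$\Lambda'=(1+C\eta)\operatorname{diag}\big((k/a^2+C\eta\lambda_B+Cp/k)I_k,\ \lambda_BI_p\big)+C_\eta I.$$
The terms $Cp/k$ total $O(p)=o(d\lambda_B)$. So $\Lambda'$ arises by (a), (b) and (c), and again $v^*\le(1+C\eta)\bar v$.

*Case II, with $\bar t<\lambda_B$.* Take $\theta=0$. The event $\operatorname{Tr}W_T'\le2np$ fails with probability at most $e^{-cnp}$. On that event we may replace $\operatorname{Tr}W_T'$ by $2np$ in Lemma 8, and the resulting trace is always at most $C$. Using (21) and convexity, we get $\varepsilon^*\ge F(\Lambda')-Ce^{-cnp}$, where
$$\Lambda'=(1+C\eta)\operatorname{diag}\big((k/a^2+C\eta n)I_k,\ \lambda_BI_p\big)+C_\eta I.$$
This arises by (a) and (b), so $V(\Lambda')\le(1+C\eta)\bar v$.

Jensen's inequality gives $F(\Lambda')\ge\operatorname{Tr}(nI+\Lambda')^{-1}\ge c/n$. Hence $\varepsilon^*\ge(1-o(1))F(\Lambda')$, and
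$$v^*\le V(\Lambda')+o\big(d/F(\Lambda')\big).$$
In this subcase (18) gives $n\le C\bar v$, so $d/F(\Lambda')\le n+V(\Lambda')\le C\bar v$. Thus $v^*\le(1+C\eta)\bar v$ here too.

**Conclusion.** Every subsequence has a further subsequence lying in one of these cases. Letting $\eta\to0$ proves the claims about value, with the BES hyperparameters chosen to nearly maximize its worst-case value. Finally,
$$d/\varepsilon^*-d/\bar\varepsilon=v^*-\bar v-1=o(\bar v),$$
and $\bar v\le Cd/\bar\varepsilon$. This proves the claim about the error. ∎

### A.8 Exchange Rates

**Theorem 3.** Assume (R). In (ii) and (iii), keep $a,m,\delta,\sigma$ fixed.

(i) If $n_B/d\to\infty$ and $n_T(m^2+p\delta/n_B)/d\to\infty$, then (8) holds.

(ii) Let $n_B/d\to\nu\in(1,\infty)$ and $n_T/d\to\nu_T\in(0,\infty]$. Let $v^{\rm BEFS}$ be the value of optimally tuned BEFS at a point of $\Theta$ with $\sigma_r=0$, $\Sigma_\ell=sI$, $\|w\|=a$ and $\|\beta-Aw\|=m$. Then $\liminf v^*/v^{\rm BEFS}>1$. If $m=0$ and $\nu_T=\infty$, then (9) holds.

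(iii) Let $n_B/d\to\nu\in(0,\infty)$ and $n_T/d\to\infty$. Let $v_0$ be the worst-case value of tuned ridge regression on the labels alone. Then (10) holds, and $\sup_\nu\rho(\nu)=\rho_0$.

*Proof.* Write $\bar\gamma=\gamma(\bar t)$. By (6) and (17),
$$\bar v=\frac{n\bar\psi}{d-\bar\psi},\qquad \bar\psi=\frac{k^2}{a^2\bar t+k}+\frac{p^2}{\bar\gamma\bar t+p}. \tag{22}$$

(i) Here $N/n_B\to1$, $\bar\gamma\bar t/d\to\infty$ and $\bar t/n\to1$. Substitute into (22) and apply Theorem 2.

(ii) The recordings are $(X^{(B)}A+\Xi)H$, where $\Xi$ has independent $N(0,s)$ entries. They have rank $k$, so BEFS learns the column space of $A+E$, where
$$E=W^{-1}X^{(B)T}\Xi,\qquad W=X^{(B)T}X^{(B)}.$$
Given $W$, the columns of $E$ are independent $N(0,sW^{-1})$ vectors. We have $\|W^{-1}\|=O_P(1/d)$, $\operatorname{Tr}W^{-1}\to1/(\nu-1)$ in probability, and $k=o(d)$. Concentration of Gaussian quadratic forms on a net of the unit sphere in $\mathbb R^k$, together with (G), gives
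$$\Big\|E^TE-\frac s{\nu-1}I\Big\|+\|A^TE\|+\|\beta^TE\|=O_P(\sqrt{k/d}).$$
Hence $\|P_{\hat A}\beta\|^2\to a^2(\nu-1)/(\nu-1+s)$ in probability. By bounded convergence,
$$\gamma\to m^2+\frac\delta{\nu-1+s}.$$
On the other hand, (5) gives $N\ge n_B-p+p^2s/(n_B+ps)$. Thus $\limsup\bar\gamma<\lim\gamma$.

Pass to a subsequence on which $\bar\gamma$ converges. By (4) and (22), both values divided by $d$ converge to $(1+e)/g$. Here $g$ is the limit of $\gamma$ or of $\bar\gamma$, respectively. If $\nu_T=\infty$, then $e=0$. Otherwise $e$ solves
$$(1/e-1/g)(1+e)=\nu_T.$$
In the latter case $e$ is strictly increasing in $g$, and $(1+e)/g=1+1/e-\nu_T$. In both cases the limiting value is therefore strictly decreasing in $g$, which proves the strict inequality.

If $m=0$ and $\nu_T=\infty$, then (5) gives $N/d\to\nu$. So $\bar\gamma\to\delta/(\nu+s)$, and (9) follows.

(iii) By (5), $N/d\to\nu_*$. By (22), $v^*/d\to1/g$, where $g=m^2+\delta/(\nu_*+s)$. The ridge error increases with $\|\beta\|$ by Lemma 1, so Theorem 1 with $k=0$ gives $v_0/d\to1/(a^2+m^2)$. Now
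$$\frac1g-\frac1{a^2+m^2}=\frac{a^2\nu_*}{(a^2+m^2)\big(\delta+m^2(\nu_*+s)\big)},\qquad \nu=\nu_*\,\frac{\delta+m^2(1+s+\nu_*)}{\delta+m^2(\nu_*+s)}.$$
Dividing gives (10). Since $\nu_*$ increases with $\nu$ and tends to zero as $\nu\downarrow0$, the supremum is obtained by setting $\nu_*=0$. This is (11). ∎
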